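# A Trade-off Between Steps and Width for Recursive Datalog Programs with Pre-Mappable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaniolo et al. (2017) showed that a constraint can be pushed into a recursive Datalog program when it is *pre-mappable* (PreM), and applied this to min, max, count and sum. We prove an unconditional limit on what more general constraints can achieve. It covers every constraint that selects atoms and is PreM to union, and every positive single-stratum program with rules of bounded length and arbitrary built-ins.

The *width* $W$ of a constraint is the largest number of atoms it retains from any set of derivable atoms. We give a monotone polynomial-time query, on points with $m$ coordinates, for which every PreM program taking $t$ steps satisfies $t(m+\log W)\ge 2^m/m^{O(1)}$. Even width $2^{\mathrm{poly}(m)}$ leaves $2^m/\mathrm{poly}(m)$ steps on a database of $\mathrm{poly}(m)$ bits. By contrast, a greedy program, for which pushing max is correct but not PreM, takes linearly many steps. The bound is optimal up to factors polynomial in $m$, because Gaussian elimination has a PreM constraint. The same method shows that, for large fixed $k$, detecting $k$-cliques on $O(n)$ vertices in $n^{o(1)}$ steps needs width $n^{\Omega(k)}$.

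**Keywords:** Datalog, Pre-Mappability, Aggregates, Lower Bounds.

## 1 Introduction

Datalog systems for data analytics owe much of their speed to discarding atoms during recursion. A shortest-path program, for instance, keeps one distance per node. Zaniolo et al. (2017) justified this practice by a single equation. A constraint $\gamma$ is PreM to the immediate consequence operator $T$ when $\gamma(T(I))=\gamma(T(\gamma(I)))$ for every interpretation $I$, and $\gamma$ may then be applied after every step. They established the equation for classes of comparison and extrema constraints, and left open the search for more general classes.

The equation is not tied to extrema. A constraint could keep the best few atoms, a linear basis, or some selection not yet invented, and the program could be rewritten to suit it. Thus one may hope that every tractable monotone query has a PreM program that converges quickly and whose constraint is guaranteed to keep few atoms.

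In this paper we refute this hope, by a lower bound that ranges over the constraint as well as the program. For rules with a bounded number of regular goals, we obtain three results.

1. A polynomial-time query about linear dependence requires $t(m+\log W)\ge 2^m/m^{O(1)}$, where $t$ is the number of steps and $W$ is the width (Theorem 2).
2. Keeping a greedy basis is PreM to a program for Gaussian elimination, and this program meets the bound up to factors polynomial in $m$ (Theorem 3).
3. With $b$ regular goals per rule and fixed $k>2b$, detecting $k$-cliques in $n^{o(1)}$ steps requires width $n^{k/b-o(1)}$ (Theorem 4).

Two restrictions should be kept in mind. The answer must be derived by the rules to which $\gamma$ is PreM, with no help from other strata. Also, width refers to all sets of derivable atoms, and not only to those met in a synchronous run. The Appendix shows that neither restriction can be removed.

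The next section introduces the query through examples, and Section 3 defines constraints and their width. In Section 4 we show that a short derivation can be moved to a different database. Section 5 deduces the lower bounds and gives the matching program, and Section 6 treats count and sum. Related work and conclusions follow in Sections 7 and 8.

## 2 Dependent Points and Extrema Constraints

Fix $m$, and let $\mathbb F$ be the field with $q=8^m$ elements. A *point* is an element of $\mathbb F^m$, and thus takes $3m^2$ bits. We identify a database of facts `point(a)` with its set of points. For a point $a$, let

$$\varphi(a)=\Big(\prod_{i\in R}a_i\Big)_{R\subseteq[m]}\in\mathbb F^{2^m},$$

where $[m]=\{1,\dots,m\}$. A database $D$ is *dependent* when the vectors $\varphi(a)$, $a\in D$, are linearly dependent. Equivalently, some function on $D$ cannot be interpolated by a multilinear polynomial. The monotone query $\mathrm{DEP}_m$ asks whether $D$ is dependent.

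The query is easy, although the vectors are long. Let $V_i\subseteq\mathbb F^D$ be the space of functions given by multilinear polynomials in the first $i$ coordinates. Then $V_i=V_{i-1}+a_iV_{i-1}$, and $D$ is independent exactly when $V_m=\mathbb F^D$. Maintaining a basis of $V_i$ takes $\mathrm{poly}(m,|D|)$ field operations.

In our examples, `L·A` is the list `L` with `A` appended, and `dependent` and `independent` are interpreted goals.

**Example 1 (Growing an independent list)**

```
(r1) ind(0, []).
(r2) ind(J+1, L·A) ← ind(J, L), point(A), A ∉ L, independent(L·A).
(r3) yes           ← ind(J, L), point(A), A ∉ L, dependent(L·A).
```

Order the lists lexicographically, and consider the constraint `is_max((J),(L))`. If there is an independent list of length $j+1$, then every independent list of length $j$ extends to one. Hence the largest list of length $j+1$ extends the largest list of length $j$. Moreover, if $D$ is dependent, any maximal independent list triggers r3.

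Pushing max into the recursion is therefore correct on every database, and it yields the matroid greedy algorithm (Edmonds 1971). The iteration converges within $|D|+2$ steps, and the constraint retains at most $2|D|+2$ atoms from any set of derivable atoms.

However, this argument concerns only the interpretations that the iteration reaches, whereas PreM concerns all of them. We can obtain a fast PreM program by giving up pruning, since the identity constraint is always PreM.

**Example 2 (Enumerating subsets)**

```
(r1) set({A})     ← point(A).
(r2) set(S1 ∪ S2) ← set(S1), set(S2), |S1 ∪ S2| ≤ 2^m + 1.
(r3) yes          ← set(S), dependent(S).
```

This program decides $\mathrm{DEP}_m$ in $m+3$ steps, but it retains up to $2^{O(m^22^m)}$ atoms. We will see that no PreM program combines few steps with a strong guarantee on the number of atoms retained.

## 3 Fixpoints, Constraints and Width

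A program $P$ consists of positive rules with at most $b$ regular goals each, where $b\ge2$. Its interpreted goals may be arbitrary fixed relations, and atoms may be arbitrarily large. A database is a finite set of facts over the input predicates, which do not occur in rule heads.

It is convenient to include these facts in the interpretation. Thus $T(I)$ consists of the input facts of $I$ and the heads of all rule instances whose bodies hold in $I$. Interpretations are finite, and we assume that the rules are safe, so that $T(I)$ is finite too. The operator $T$ is monotone, and each atom of $T(I)$ lies in $T(J)$ for some $J\subseteq I$ with $|J|\le b$.

The least model on $D$ is $M(D)=\bigcup_jT^j(D)$. We say that $P$ *derives* the atom `yes` *in $t$ steps* when $\mathtt{yes}\in T^t(D)$. It *decides* a query in $t$ steps when it derives `yes` in $t$ steps from every database satisfying the query, and never derives it from the others.

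**Definition 1 (Constraints and PreM)** A *constraint* is a map $\gamma$ on interpretations such that

- (C1) $\gamma(I)\subseteq I$, and $\gamma$ never removes `yes`;
- (C2) $\gamma(I\cup J)=\gamma(\gamma(I)\cup\gamma(J))$.

It is *PreM to $P$* when $\gamma(T(I))=\gamma(T(\gamma(I)))$ for every $I$.

Condition (C2) is what Zaniolo et al. call being PreM to union, and the proof of their Theorem 1 uses it. Under PreM, an immediate induction shows that the constrained iteration $I_0=\gamma(D)$, $I_{j+1}=\gamma(T(I_j))$ satisfies $I_j=\gamma(T^j(D))$. Thus `yes` appears at the same step with or without the constraint, and the iteration cannot converge before that step.

**Definition 2 (Width)** The *width* of $\gamma$ on a database $\Omega$ is the supremum of $|\gamma(I)|$ over all finite $I\subseteq M(\Omega)$.

From now on, $\Omega$ is the finite set of all possible input facts, $\gamma$ is PreM to $P$, and the integer $W\ge1$ bounds its width on $\Omega$.

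Width is the size guarantee available when $\gamma$ pre-aggregates an arbitrary part of the derived atoms, as in a distributed evaluation. For min and max it is the number of groups. For $\mathrm{DEP}_m$ we have $|\Omega|=2^{3m^2}$. Hence $W\le2^{\mathrm{poly}(m)}$ if the width is polynomial in the size of the database. The same holds if group-by values have $\mathrm{poly}(m)$ bits and $\gamma$ keeps at most $2^{\mathrm{poly}(m)}$ atoms per group, however large the cost values are.

**Definition 3 (Covering)** We say that $J$ *covers* $I$, written $I\preceq J$, when $\gamma(I\cup J)=\gamma(J)$.

**Proposition 1** *Covering has the following properties.*

*(a) If $I\subseteq J$ then $I\preceq J$. Also, $I\preceq\gamma(I)$.*

*(b) Covering is transitive, and if $I\preceq H$ and $J\preceq H$ then $I\cup J\preceq H$.*

*(c) If $I\preceq J$ then $T(I)\preceq T(J)$.*

*(d) If $I\preceq J$ and $\mathtt{yes}\in I$, then $\mathtt{yes}\in J$.*

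*(e) If none of $F_1,\dots,F_n\subseteq M(\Omega)$ is covered by the union of the others, then $n\le W$.*

*Proof.* Taking $J=\emptyset$ in (C2) gives $\gamma(\gamma(I))=\gamma(I)$, and (a) follows.

By (C2), $I\preceq J$ implies $\gamma(I\cup J\cup H)=\gamma(J\cup H)$ for every $H$. Hence $I\preceq J\preceq H$ gives

$$\gamma(I\cup H)=\gamma(I\cup J\cup H)=\gamma(J\cup H)=\gamma(H).$$

The last two equalities also hold when $I\preceq H$ and $J\preceq H$. This proves (b).

For (c), PreM gives

$$\gamma(T(I\cup J))=\gamma(T(\gamma(I\cup J)))=\gamma(T(\gamma(J)))=\gamma(T(J)).$$

Since $T$ is monotone, this shows $T(I)\subseteq T(I\cup J)\preceq T(J)$.

For (d), we have $\mathtt{yes}\in\gamma(I\cup J)=\gamma(J)\subseteq J$.

For (e), let $F=\bigcup_iF_i$, and for each atom of $\gamma(F)$ mark one index $i$ such that $F_i$ contains it. If $n>W$, some index $i$ is unmarked. Then $F_i\subseteq F\preceq\gamma(F)\subseteq\bigcup_{j\ne i}F_j$, a contradiction. ∎

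## 4 Transferring Derivations

We will show that a short derivation from a database $X$ can be imitated on a database that contains only a small part of $X$, together with many random *decoys*.

The intuition is as follows. Suppose that each atom derived so far relies on at most $r$ elements of $X$. After one more step, an atom may rely on $br$ elements. We give each of these a list of interchangeable decoys. A constraint of small width cannot treat all combinations from the lists as essential. So the atom is almost always covered by atoms that again rely on only $r$ elements of $X$.

Fix integers $r,\ell\ge1$ and put $s=br$, so that $s>r$.

**Definition 4 (Exposed indices)** Let $S$ be a set of size $s$, and let $F_\alpha\subseteq M(\Omega)$ be an interpretation for each $\alpha\in[\ell]^S$. The index $\alpha$ is *exposed* when $F_\alpha$ is not covered by the union of those $F_\beta$ for which $\beta$ agrees with $\alpha$ in at most $r$ positions.

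**Proposition 2** *The fraction of indices that are exposed is at most $W\binom{s}{r+1}\ell^{-(r+1)}$.*

*Proof.* Take a maximal family $\mathcal C$ of exposed indices in which any two distinct members agree in at most $r$ positions. By Definition 4, no $F_\alpha$ with $\alpha\in\mathcal C$ is covered by the union of the other sets indexed by $\mathcal C$. Proposition 1(e) gives $|\mathcal C|\le W$.

By maximality, every exposed index agrees in at least $r+1$ positions with a member of $\mathcal C$, possibly itself. At most $\binom{s}{r+1}\ell^{s-r-1}$ indices do so with a given member. ∎

**Definition 5 (Decoy schemes)** Let $d\ge s$ and $t\ge1$. A *decoy scheme* consists of the following jointly distributed random subsets of $\Omega$:

- a database $D_j(K)$ for each $0\le j\le t$ and $K\subseteq[d]$, increasing with $K$;
- a database $E_{j,S}(\alpha)$ for each $0\le j<t$, each $S\subseteq[d]$ of size $s$, and each $\alpha\in[\ell]^S$.

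For every $j$ and $S$ we require that:

1. $E_{j,S}(1,\dots,1)=D_j(S)$;
2. $E_{j,S}(\alpha)\subseteq D_{j+1}(\{i\in S:\alpha_i=1\})$;
3. the distribution of the array $E_{j,S}$ is unchanged when $[\ell]$ is permuted separately in each position.

The *target* of the scheme is the database $X=\bigcup_{|K|=r}D_0(K)$.

**Theorem 1** *For any decoy scheme, put*

$$\eta=t\binom ds\binom{s}{r+1}\frac{W}{\ell^{\,r+1}}.$$

*With probability at least $1-\eta$, the following holds: if $P$ derives* `yes` *from $X$ in $t$ steps, then it derives* `yes` *from $D_t(K)$ for some $K$ of size $r$.*

*Proof.* For each $j$ and $S$, consider the array $F_\alpha=T^{j+1}(E_{j,S}(\alpha))$. Its entries are subsets of $M(\Omega)$, by monotonicity. The permutations in condition 3 act transitively on the indices and preserve the number of agreements. Hence all indices are equally likely to be exposed. By Proposition 2 and a union bound, with probability at least $1-\eta$ the index $(1,\dots,1)$ is exposed in none of the arrays. Fix such an outcome.

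Let $U_j=\bigcup_{|K|=r}T^j(D_j(K))$. We prove by induction that $T^j(X)\preceq U_j$. The claim holds for $j=0$, since $U_0=X$.

Assume it for some $j<t$. Each atom of $T(U_j)$ follows from at most $b$ atoms of $U_j$, and the corresponding sets $K$ are contained in one set $S$ of size $s$. Together with Proposition 1(c), this gives

$$T^{j+1}(X)\preceq T(U_j)\subseteq\bigcup_{|S|=s}T^{j+1}(D_j(S)).$$

By condition 1, the term for $S$ on the right is the entry $F_{(1,\dots,1)}$ of the array for $j$ and $S$. This index is not exposed. So the term is covered by the union of the $F_\beta$ for which $\beta$ has at most $r$ entries equal to 1. By condition 2, all these $F_\beta$ are contained in $U_{j+1}$. Proposition 1(b) now gives $T^{j+1}(X)\preceq U_{j+1}$.

Thus $T^t(X)\preceq U_t$, and Proposition 1(d) completes the proof. ∎

## 5 Steps versus Width

For $\mathrm{DEP}_m$, the target will be a set of points on a random curve of low degree. Such a set is dependent, although its small subsets look completely random.

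We use the Schwartz–Zippel lemma: a nonzero polynomial of total degree at most $m$ vanishes at a uniform point with probability at most $m/q$ (Schwartz 1980). Every proper subspace $V$ of $\mathbb F^{2^m}$ lies in a hyperplane, so a uniform point $a$ satisfies

$$\Pr[\varphi(a)\in V]\le m/q.\tag{1}$$

**Proposition 3** *Let $m\ge2$, and let $a^1,\dots,a^k$ be independent uniform points, with $1\le k\le2^{m-1}$. The probability that $\sum_ic_i\varphi(a^i)=0$ for some $c$ with all entries nonzero is at most $2\cdot2^k(m/q)^{k/3}$.*

*Proof.* Write $a^i=(y_i,z_i)$, where $z_i$ is the last coordinate. Let $\varphi'$ be the analogue of $\varphi$ for $m-1$ coordinates, and let

$$C=\Big\{c\in\mathbb F^k:\sum_ic_i\varphi'(y_i)=0\Big\}.$$

The dimension of $C$ is the number of $i$ for which $\varphi'(y_i)$ is spanned by its predecessors. The predecessors span a proper subspace. By (1) for $\varphi'$, each such event therefore has probability at most $m/q$, conditionally on the earlier points. Hence $\Pr[\dim C\ge k/3]\le2^k(m/q)^{k/3}$.

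Now fix $y_1,\dots,y_k$ with $\dim C<k/3$. If $\sum_ic_i\varphi(a^i)=0$, then both $c$ and $(c_iz_i)_i$ lie in $C$. When all $c_i$ are nonzero, these two vectors determine $z$. Thus at most $|C|^2$ of the $q^k$ choices of $z$ admit such a relation, a fraction of at most $q^{-k/3}$. Adding the two bounds proves the claim. ∎

We can now prove our main result. The program and the constraint may depend on $m$ in any way.

**Theorem 2** *Let $P$ have at most $b\ge2$ regular goals per rule, and let $\gamma$ be a constraint that is PreM to $P$ and has width at most $W$ on $\Omega=\mathbb F^m$. Suppose that $P$ derives* `yes` *from no independent database. Put*

$$d=bm\,(m+\lceil\log_2W\rceil),\qquad t=\left\lfloor\frac{2^m}{2d\,(6m)^b}\right\rfloor.$$

*If $t\ge1$, there is a dependent database of $d$ points from which $P$ does not derive* `yes` *in $t$ steps.*

*Proof.* Put $r=m+\lceil\log_2W\rceil$, $s=br$ and $\ell=2(6m)^b$. Then $d=ms$ and $td\ell\le2^m$. In particular, $m\ge2$ and $r\le d\le2^m/(72m^2)$.

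Fix distinct $\tau_1,\dots,\tau_d\in\mathbb F$. Choose polynomials $g_1,\dots,g_m$ of degree less than $s$, independently and uniformly, and let $x_i=(g_1(\tau_i),\dots,g_m(\tau_i))$. By interpolation, any $s$ of the $x_i$ are independent uniform points.

For $0\le j<t$, $i\in[d]$ and $2\le u\le\ell$, choose a uniform point $z_{j,i,u}$, independently of everything else. These are the decoys. Let $Y_j$ be the set of decoys whose first index is less than $j$, and write $z_{j,i,1}=x_i$. Define

$$D_j(K)=Y_j\cup\{x_i:i\in K\},\qquad E_{j,S}(\alpha)=Y_j\cup\{z_{j,i,\alpha_i}:i\in S\}.$$

Conditions 1 and 2 of Definition 5 hold by construction. For fixed $j$ and $S$, the points $z_{j,i,u}$ with $i\in S$ and $u\in[\ell]$ are uniform, and independent of each other and of $Y_j$. This gives condition 3. The target is $X=\{x_1,\dots,x_d\}$.

We bound the probabilities of three events.

*The conclusion of Theorem 1 fails.* We have $\binom ds\binom s{r+1}\le(em)^s2^s\le(6m)^{br}=(\ell/2)^r$ and $tW\le2^r$. Hence $\eta\le1/\ell<1/4$.

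*Some $r$ of the vectors $\varphi(x_1),\dots,\varphi(x_d)$ are linearly dependent.* A minimal dependent subfamily then has some size $k\le r$, and satisfies a relation with all coefficients nonzero. Put $\theta=2d(m/q)^{1/3}$. Since $q^{1/3}=2^m$, we have $\theta\le1/36$. By Proposition 3, the probability is at most $\sum_{k\ge1}2\theta^k<1/4$.

*With the decoys listed in a fixed order, the vector of some decoy is spanned by the vectors of $X$ and of the earlier decoys.* Each such span has fewer than $d+td(\ell-1)\le2^m$ generators, so it is proper. By (1), the probability is at most $2^mm/q<1/4$.

Fix an outcome in which none of the three events occurs. Since the second and third do not occur, every $D_t(K)$ with $|K|=r$ is independent. So $P$ derives `yes` from none of these databases. Since the first does not occur, $P$ does not derive `yes` from $X$ in $t$ steps.

Finally, the $x_i$ are distinct, because the second event does not occur and $r\ge2$. Each coordinate of $\varphi(g_1(\tau),\dots,g_m(\tau))$ is a polynomial in $\tau$ of degree at most $m(s-1)$. Thus the $d$ vectors $\varphi(x_i)$ lie in a space of dimension at most $m(s-1)+1<d$, and $X$ is dependent. ∎

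Therefore, any PreM program that decides $\mathrm{DEP}_m$ in $t$ steps satisfies

$$t\,(m+\lceil\log_2W\rceil)>\frac{2^m}{2bm(6m)^b}.\tag{2}$$

For fixed $b$, polynomially many steps require doubly exponential width. If instead $W\le2^{\mathrm{poly}(m)}$, then some database of $\mathrm{poly}(m)$ bits requires $2^m/\mathrm{poly}(m)$ steps. In particular, for large $m$, max is not PreM to Example 1, and no rewriting into a PreM program preserves both its step bound and its width up to polynomials.

### 5.1 From Extrema to Linear Bases

Example 2 meets (2), up to factors polynomial in $m$, with few steps. We next meet it with $\log W=O(m^2)$.

Let $N=2^m$, and let $\varphi_1,\dots,\varphi_N$ be the coordinates of $\varphi$. A *combination* is a vector $c\in\mathbb F^\Omega$. We write $e_a$ for a unit vector, and $\langle c\rangle$ for a natural number coding the nonzero entries of $c$. Define

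$$h_j(c)=\sum_ac_a\varphi_j(a),\qquad B_j(c,c')=h_j(c')\,c-h_j(c)\,c'.$$

The map $B_j$ is the classical division-free elimination step. It is bilinear, and $h_j$ vanishes on its values.

In an atom `ker(J,L)` of *level* $J\le N$, the list $L$ has $J+1$ natural numbers, and its last entry codes a combination $c(L)$. Lists of equal length are added entrywise and compared lexicographically. The earlier entries serve only to order the atoms in a way that the rules respect.

**Example 3 (Gaussian elimination)**

```
(r1) ker(0, [⟨e_A⟩]) ← point(A).
(r2) ker(J+1, (L+L')·⟨B_{J+1}(c(L), c(L'))⟩) ← ker(J, L), ker(J, L'), J < N.
(r3) ker(J+1, (L+L)·⟨c(L)⟩) ← ker(J, L), J < N, h_{J+1}(c(L)) = 0.
(r4) yes ← ker(N, L), c(L) ≠ 0.
```

The *basis constraint* removes `ker(J,L)` from $I$ when $c(L)$ is spanned by the combinations of the level-$J$ atoms of $I$ with smaller lists. It keeps all other atoms.

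**Theorem 3** *The basis constraint satisfies Definition 1 and is PreM to Example 3. Its width on any database $D$ is at most $(2^m+2)|D|+1$. The program decides $\mathrm{DEP}_m$ in $2^m+2$ steps.*

*Proof.* We begin with an observation. Suppose that $c=\sum_i\lambda_ic(L_i)$ for atoms `ker(J,Lᵢ)` with $J<N$, and that $h_{J+1}(c)=0$. Then $c$ is spanned by the combinations that r2 and r3 produce from these atoms. If $h_{J+1}$ vanishes on every $c(L_i)$, rule r3 shows this. Otherwise, choose $k$ with $h_{J+1}(c(L_k))\ne0$, and use

$$\sum_i\lambda_iB_{J+1}(c(L_i),c(L_k))=h_{J+1}(c(L_k))\,c.$$

By induction, the level-$J$ combinations in $M(D)$ therefore span exactly the combinations supported on $D$ on which $h_1,\dots,h_J$ vanish. Hence `yes` is derived exactly when $D$ is dependent. Level $J$ is complete after $J+1$ steps, and $\gamma$ keeps at most $|D|$ derivable atoms of each level. This gives the bounds on steps and width.

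Condition (C1) is clear. By induction along the order, the level-$J$ atoms below any given list span the same space in $\gamma(I)$ as in $I$. Consequently,

$$\gamma(I)\subseteq H\subseteq I\quad\text{implies}\quad\gamma(H)=\gamma(I).\tag{3}$$

Since $\gamma(I\cup I')\subseteq\gamma(I)\cup\gamma(I')\subseteq I\cup I'$, condition (C2) follows.

By (3), PreM will follow from $\gamma(T(I))\subseteq T(\gamma(I))$. Input facts and heads of r1 cause no difficulty, because $\gamma$ keeps input facts. If r4 fires on $I$, it fires on $\gamma(I)$, because the least level-$N$ atom with a nonzero combination is kept.

It remains to show that a head produced by r2 or r3 from a removed atom is itself removed from $T(I)$. Let `ker(J,L)` be removed, so that $c(L)=\sum_i\lambda_ic(L_i)$ for level-$J$ atoms of $I$ with $L_i<L$.

For r2, bilinearity shows that the combination produced from $(L,L')$ is spanned by those produced from the pairs $(L_i,L')$. Their lists are smaller, since $L_i+L'<L+L'$. The second goal is treated symmetrically.

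For r3, our observation shows that $c(L)$ is spanned by combinations produced from the $L_i$. Their lists are smaller, since $L_i+L_k<L+L$ for all $i$ and $k$. ∎

The proof uses nothing about $\varphi$. When vectors of length $N$ are given explicitly, the constrained iteration runs in polynomial time, since each list entry is a sum of at most $2^N$ codes. The proof of PreM also survives if r4 tests $h(c(L))\ne0$ for a further linear functional $h$. The program then recognizes unsolvable systems of linear equations.

Over the two-element field, that task requires monotone circuits of size $2^{n^{\Omega(1)}}$, already for equations with three of $n$ variables (Göös et al. 2019). Thus efficient PreM programs cannot in general be simulated by small monotone circuits, which is why Theorem 2 needed its own argument.

### 5.2 From Dependence to Cliques

Theorem 1 also applies to queries without arithmetic. Let $\Omega$ be the edge set of the complete $k$-partite graph with $n$ vertices of each colour $i\in[k]$.

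**Theorem 4** *Let $k>2b$, and let $\gamma$ be PreM to $P$ with width at most $W$ on $\Omega$. Suppose that $P$ derives* `yes` *in $t\ge1$ steps from every database consisting of a single $k$-clique, and never derives it from a database without a $k$-clique. Then*

$$W\ge\frac1{t\,4^k}\left\lfloor\frac n{t\,2^k}\right\rfloor^{\lceil k/b\rceil}.$$

*Proof.* Put $d=k$, $r=\lceil k/b\rceil-1$, $s=br$ and $\ell=\lfloor n/(t2^k)\rfloor$. Then $r\ge2$ and $s<k$, and we may assume $\ell\ge1$.

For each colour $i$, choose distinct vertices of that colour uniformly at random. We choose a vertex $x_i$, and a decoy $z_{j,S,i,u}$ for every $0\le j<t$, every $S\ni i$ of size $s$, and every $2\le u\le\ell$. This takes at most $t2^k\ell\le n$ vertices. The decoy has *date* $j$ and *type* $S$, while $x_i$ has date $t$ and type $[k]$. Write $z_{j,S,i,1}=x_i$.

Join two chosen vertices of different colours when they have the same date and type. Join them also when their dates differ and the type of the earlier one contains the colour of the later one.

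Let $Y_j$ consist of the vertices of date less than $j$. Let $D_j(K)$ be the set of edges induced on $Y_j\cup\{x_i:i\in K\}$. Let $E_{j,S}(\alpha)$ be the set induced on $Y_j\cup\{z_{j,S,i,\alpha_i}:i\in S\}$.

Conditions 1 and 2 hold by construction. Whatever $\alpha$ is, the $s$ vertices added to $Y_j$ are pairwise adjacent, and their neighbours in $Y_j$ depend only on their colours. Moreover, permuting $z_{j,S,i,1},\dots,z_{j,S,i,\ell}$ preserves the joint distribution of the chosen vertices. This gives condition 3. The target is the clique on $x_1,\dots,x_k$.

Suppose that some $D_t(K)$ with $|K|=r$ contains a $k$-clique. Since $r<k$, a vertex of earliest date in the clique is a decoy. Its type contains the colours of all $k$ vertices, which contradicts $s<k$.

Thus the conclusion of Theorem 1 fails for every outcome. Hence $1\le\eta\le t4^kW/\ell^{r+1}$. ∎

For fixed $k$ and $a<k/b$, width $O(n^a)$ therefore forces $n^{\Omega(1)}$ steps on a database of only $\binom k2$ facts.

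## 6 Count and Sum

Monotonic aggregates can read many atoms in one step, so Section 4 does not apply to them directly. Consider a program that has, besides its positive rules, a fixed number of rules of the following form.

```
total(G, N) ← item(G, Z, C), msum((G), (Z, C), N).
```

Here `G` is a tuple of group-by arguments, `Z` is a string of $\kappa\ge1$ bits, and `C` is a positive integer. The rule returns every positive integer `N` up to the sum, over `Z`, of the largest `C` recorded for `Z`. Monotonic count is the case `C = 1`.

We assume that `total` has no other rule. We also assume that $\gamma$ applies max to the last argument of each `item` and `total` predicate, and separately applies an arbitrary constraint to the remaining predicates. This is the combination of max with monotonic aggregates by which Zaniolo et al. obtain count and sum.

**Proposition 4** *Suppose that $\gamma$ is PreM to such a program and has width at most $W$. Then there is a positive program with at most $b$ regular goals per rule and a PreM constraint of width $O(\kappa W)$. It has the same least model on the original predicates, and derives in $(\kappa+2)t$ steps whatever the original derives in $t$.*

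*Proof.* Replace each aggregate rule by the following rules. Here `part` is a new predicate, `U` ranges over prefixes of the strings `Z`, and `ε` is the empty string.

```
part(G, Z, C)     ← item(G, Z, C).
part(G, U, C)     ← part(G, U·Bit, C).
part(G, U, C0+C1) ← part(G, U·0, C0), part(G, U·1, C1).
total(G, N)       ← part(G, ε, C), 1 ≤ N ≤ C.
```

Extend $\gamma$ by max on the last argument of `part`. Each partial sum uses at most one value for each `Z`, and the full sum reaches `total` in $\kappa+2$ steps. This gives the claims about the least model and the steps.

In each new rule, replacing the body atoms by the maxima of their groups allows a head in the same group with at least the same value. So the PreM equation holds on `part` and `total`. It still holds on the other predicates, whose rules are unchanged and do not read `part`.

Finally, `item` has at most $W$ groups in $M(\Omega)$, and each gives rise to at most $\kappa+1$ groups of `part`. ∎

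Thus, for $\kappa=\mathrm{poly}(m)$, the bound $t(m+\log W)\ge2^m/m^{O(1)}$ also holds for programs that use count and sum in this form.

## 7 Related Work

Vandenbroucke et al. (2016) obtained essentially the PreM equation as a soundness condition for answer subsumption in tabling. There the join of two answers may be a new answer, which (C1) excludes. Wang et al. (2022) generalized PreM to the FGH-rule and added loop invariants. Example 1 and Theorem 2 show that restricting attention to the interpretations actually reached, as an invariant does, can save an exponential factor. Convergence bounds for Datalog over semirings, such as those of Frisk et al. (2026), concern the evaluation of a given program. We know of no published lower bound that ranges over all PreM programs and constraints for a query.

The closest lower bounds come from monotone complexity. Afrati et al. (1995) used it to separate Datalog from monotone polynomial time. Pudlák (1997) treated circuits with arbitrary monotone real gates, the natural counterpart of min and max constraints. Jukna and Seiwert (2019) separated greedy algorithms from pure dynamic programming. Cavalar et al. (2025) proved an exponential monotone circuit bound for the full-rank function of an explicit linear matroid. More recently, Sheshadri (2026) gave bounds for circuits that compose linear programs and span programs.

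Those bounds concern size, and they are superpolynomial in the number of possible input facts, which our bound on steps is not. However, each of them fixes the values and operations available. Theorem 2 assumes nothing about the order that $\gamma$ induces beyond its width, and that width may far exceed the number of possible facts.

Several ingredients of our proofs are borrowed. Conditions (C1) and (C2) describe the path-independent choice functions of Plott (1973). The symmetry argument in Theorem 1 follows the idea of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). Hiding parts of a planted instance in random noise is familiar from Rossman (2014), and positive instances with bounded independence from Harnik and Raz (2000). Restricting polynomials to random curves comes from local decoding (Gemmell and Sudan 1992). Linear dependence was studied as a monotone model by Pudlák and Sgall (1998). Pruning a table to a basis is the rank-based method of Bodlaender et al. (2015); Theorem 3 adds an ordering of atoms under which this pruning is exactly PreM to elimination.

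## 8 Conclusion

General PreM constraints reach well beyond comparisons and extrema, since they support Gaussian elimination. Yet for a query that the greedy algorithm solves in linearly many steps, no single-stratum PreM program with bounded rules has both few steps and small width. For that query, the least possible value of $t(m+\log W)$ is $2^m$ up to factors polynomial in $m$.

Two questions remain open. Our programs meet the trade-off at its two ends, and we do not know whether it is tight in between. We also do not know whether polynomial width can force a number of steps that is superpolynomial in the number of possible input facts.

## Appendix A Discussion

Since built-ins are unrestricted, any lower bound must prevent a program from packing the database into one atom and testing that atom. This explains the two restrictions stated in the Introduction.

First, further strata defeat the bound. A lower stratum can use negation to compute the first point, the last point and the successor relation of $D$. Positive rules can then list $D$ and test the list, using linearly many atoms and steps.

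Second, width cannot be measured on the synchronous iterates alone, as the following program shows. It reads points as strings of $3m^2$ bits.

**Example 4 (Collecting the database by prefixes)**

```
(r1) col(A, {A})     ← point(A).
(r2) col(U, S)       ← col(U·Bit, S).
(r3) col(U, S0 ∪ S1) ← col(U·0, S0), col(U·1, S1).
(r4) yes             ← col(ε, S), dependent(S).
```

Keeping the inclusion-maximal sets for each `U` is PreM, because every rule is monotone in its set arguments. The synchronous iteration takes $3m^2+2$ steps and retains one atom for each prefix that occurs in $D$.

However, `col(ε,S)` is derivable from $\Omega$ for every nonempty $S\subseteq\Omega$, and the constraint removes nothing from the family of all sets of size $|\Omega|/2$. Its width is therefore doubly exponential in $m$, as Theorem 2 requires.
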